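\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Easy and hard funnels: the cost of linear convergence\\ for multiple minima problems in an arbitrary norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

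\begin{abstract}
A function on $\R^d$ that lies between two paraboloids with a common vertex can be minimized globally with $\mathcal{O}(\log\frac1\epsilon)$ evaluations. We study the constant in this bound when the paraboloids are known multiples, with ratio $K^2$, of the square of an arbitrary known norm. Only evaluations are counted. For every norm the constant lies between $(\frac{K-1}{2})^d$ and $(\frac{K+1}{2})^d$, up to factors polynomial in $d$ and $K$. For the maximum norm and any fixed $K$ that is not an odd integer, it equals $\lfloor\frac{K+1}{2}\rfloor^d$ up to a factor $\mathcal{O}(d)$, so both bases are approached at every odd integer $K\ge3$. In particular, for fixed $K<3$ some norm has cost linear in $d$, and for fixed $K>3$ every norm has exponential cost. We also construct, from restricted isometry matrices, norms depending on $d$ and $K$ which show that the cost is polynomial uniformly over all norms if and only if $K=1+\mathcal{O}(\frac{\log d}{d})$. The upper bounds are deterministic, and the lower bounds hold for randomized methods.
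\end{abstract}

\section{Introduction}
\label{s1}

Let $X=(\R^d,\|\cdot\|)$ be a normed space with closed unit ball $B$. We ask how many function evaluations are needed to locate
\[
  x_*=\arg\min_{x\in\R^d}f(x)
\]
when nothing is known about the objective beyond the following condition.

\begin{assum}\label{ass}
For given constants $0<l\le L<\infty$, there are $x_*\in B$ and $f_*\in\R$ with
\begin{equation}\label{eq:A}
  f_*+\frac l2\|x-x_*\|^2\le f(x)\le f_*+\frac L2\|x-x_*\|^2\qquad\text{for all }x\in\R^d.
\end{equation}
\end{assum}

The graph of such a function is a rough funnel, which may have any number of local minima. The norm gives the shape of the funnel, and
\[
  K=\sqrt{L/l}
\]
measures its roughness. After scaling $f$ we may take $l=2$ and $L=2K^2$, and we do so in all proofs.

A method knows the norm, $l$ and $L$, but not $f_*$. It may evaluate $f$ anywhere, adaptively, and it may compute without limit between evaluations. Let $Q(X,K,\epsilon)$ be the least $T$ such that some randomized method with at most $T$ evaluations returns a point within distance $\epsilon$ of $x_*$, with probability at least $\frac12$, for every $f$ satisfying Assumption~\ref{ass}. We define the \emph{cost of linear convergence} as
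\[
  n(X,K)=1+\limsup_{\epsilon\to0}\frac{Q(X,K,\epsilon)}{\log(1/\epsilon)}.
\]
Logarithms are natural. The added $1$ only simplifies some statements, and our bounds on $n(X,K)$ come from nonasymptotic bounds on $Q$.

\subsection{Motivational problem}

Luo, Xu and Rabitz \cite{LXR} introduced condition \eqref{eq:A}, with the Euclidean norm, as a model for the energy landscapes of protein folding. Their asymptotic proximal point method uses a fixed number $n$ of evaluations per iteration, and they state a complexity bound $\mathcal{O}(\log\frac1\epsilon)$ for it. Their theory and their experiments suggest very different values of $n$. The hypotheses of their Theorem~3.2 force the regularization parameter to satisfy $\lambda<lK^{-d/2}/3$, and hence $n\ge(L/2\lambda)^{d/2}\ge K^{d^2/4}$. On their test function, however, $n=95$ is enough in dimension $500$. They close by asking how their assumption can be extended without much extra cost.

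The most direct extension is to change the shape of the funnel. This cannot be handled by passing to an equivalent Euclidean norm, since that may multiply $K$ by $\sqrt d$. Two questions arise. How much roughness does the most favorable shape allow before the cost becomes exponential? And how much roughness is harmless for every shape?

\subsection{Main idea and contributions}

If $f_*$ were known, one evaluation at $x$ would tell us that $x_*$ lies in a shell centered at $x$ whose radii have ratio $K$. The problem is therefore governed by how well a probability measure can concentrate in such a shell around every center at once. We obtain the following results.

\begin{enumerate}
\item \emph{Every norm} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). There is an absolute constant $C$ such that for all $X$ and all $K\ge1$,
\begin{equation}\label{eq:sandwich}
  \frac{1}{44\log(12Kd)}\Big(\frac{K-1}{2}\Big)^d\le n(X,K)\le CK^2d^3\log^2(4Kd)\Big(\frac{K+1}{2}\Big)^d .
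\end{equation}
Thus the shape of the funnel changes the base of the exponential by at most one.

\item \emph{The maximum norm} (Theorems~\ref{thm:cubeup} and~\ref{thm:cubelow}). If $m\ge1$ is an integer and $2m-1<K<2m+1$, then
\begin{equation}\label{eq:cube}
  \frac{m^d}{16\log\frac{4K^2}{K-2m+1}}\le n(\ell_\infty^d,K)\le1+\frac{16\,d\,m^d}{2m+1-K}.
\end{equation}
The base is a staircase function of $K$. At each odd integer $K\ge3$ it jumps from the lower base in \eqref{eq:sandwich} to the upper one.

\item \emph{A hard norm} (Theorem~\ref{thm:hard}). There is an absolute constant $c>0$ such that for every $d$ and every $1<K\le4$, some $d$-dimensional space $X$ satisfies
\[
  n(X,K)\ge c\,d^{-2}\exp\big(c(K-1)d\big).
\]
\end{enumerate}

These results answer both questions (Corollary~\ref{cor}). The threshold for the most favorable shape is $L/l=9$. The roughness that is harmless for every shape is $L/l=1+\mathcal{O}(\frac{\log d}{d})$, and no more. In particular the paraboloid is far from the worst case: at $L/l=1+\frac{1}{2\sqrt d}$ it costs $\mathcal{O}(d)$, while our hard norm costs $\exp(\Omega(\sqrt d))$.

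The upper bound in \eqref{eq:sandwich} comes from a separation theorem for measures, proved with the Brunn--Minkowski inequality. The hard norm has many vectors $a_i$ in its unit ball such that, for every $x$, the triangle inequality $\|x-a_i\|\le\|x\|+1$ is almost an equality for all but a few $i$. An evaluation then says almost nothing about which $a_i$ is the minimizer.

\subsection{Related work}

\textbf{Functions between two paraboloids.} Luo, Xu and Dong \cite{LXD} analyze a finite-difference method on the Euclidean class and describe its cost per iteration as almost independent of $d$. By \eqref{eq:sandwich}, no method converges at a dimension-free rate with such a cost on the whole class once $L/l>9$. Bazarova, Beznosikov and Gasnikov \cite{BBG} give a grid method with $\mathcal{O}(K\sqrt d)^d$ evaluations per iteration, and a coordinate method with $\mathcal{O}(d)$ evaluations per iteration when $K-1$ is at most a small multiple of $1/d$. They propose other bounding functions as future work.

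\textbf{Covering methods.} In any norm, one can cover the current ball by smaller balls, evaluate $f$ at their centers, and recenter at the best one. This idea underlies optimistic optimization \cite{Munos} and the grid method of \cite{BBG}. With the covering estimate of Rogers and Zong \cite{RZ} it gives the cost $(K+1)^d$, up to polynomial factors. Our upper bound is smaller by a factor $2^d$, and its base tends to $1$ as $K\to1$.

\textbf{Approximate distance queries.} Moran and Nesterova \cite{MN} determine the limiting accuracy with which a point of a totally bounded metric space can be recovered from approximate distances. For purely multiplicative errors they observe that grid refinement converges linearly. Fern\'andez, Woodruff and Yasuda \cite{FWY} give an exponential lower bound for noisy $\ell_p$ distance queries on a lattice, for fixed finite $p$. Their adversary returns the typical distance, and our lower bounds also use an answer that does not depend on the hidden point. For $\ell_\infty$ they treat exact distances, using opposite points on each axis. The case $m=1$ of our Algorithm~\ref{alg:cube} uses the same pattern of points.

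\textbf{Approximately convex optimization.} Singer and Vondr\'ak \cite{SV} prove lower bounds for convex minimization with absolute or relative errors. Belloni et al.\ \cite{BLNR} reach accuracy $\epsilon$ in polynomial time under errors of order $\epsilon/d$, and Risteski and Li \cite{RL} show that this order is essentially optimal for small $\epsilon$. So the scale $1/d$ is familiar when the convex function is unknown. Theorem~\ref{thm:hard} shows that it is still the barrier when the convex function is known completely up to a translation.

\textbf{Geometric tools.} Separating rings are used in nearest neighbor search \cite{IM}. Har-Peled and Mendel \cite{HM} find them in doubling spaces, with masses that are inverse powers of the doubling constant. We need the precise base $2/(K+1)$. Convex hulls of random points have served as extremal unit balls since Gluskin \cite{Gluskin}, and our hard norm is a ball with random spikes, as in Nasz\'odi's work on illumination \cite{Naszodi}. Its analysis adapts the dual certificates of Cand\`es and Tao \cite{CT}. Nesting a hard instance over many scales is a classical device \cite{NY}.

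\subsection{Paper organization}

Sect.~\ref{s2} proves the separation theorem. Sect.~\ref{s3} gives a method for a general norm and a method for the maximum norm. Sect.~\ref{s4} contains the lower bounds and the two thresholds, and Sect.~\ref{s5} lists what remains open.

\section{Separating shells in normed spaces}
\label{s2}

We write $B(x,r)=x+rB$ and normalize Lebesgue measure so that $\vol(B)=1$. For $K\ge1$ put
\[
  p(K)=\frac{1}{22\,d\log(4Kd)}\Big(\frac{2}{K+1}\Big)^d .
\]

\begin{theorem}[separating shells]\label{thm:shell}
Let $K\ge1$, and let $\mu$ be an absolutely continuous probability measure on $X$ with bounded support. Then there are $x\in\R^d$ and $r>0$ such that
\[
  \mu\{y:\|y-x\|<r\}\ge p(K)\quad\text{and}\quad\mu\{y:\|y-x\|>Kr\}\ge p(K).
\]
\end{theorem}

\begin{proof}
Write $p=p(K)<\frac12$ and $b=(K+1)/2$. Spheres are $\mu$-null, so for each $x$ there is a least $r(x)>0$ with $\mu(B(x,r(x)))=p$. The function $r$ is $1$-Lipschitz, because $B(x,t)\subset B(x',t+\|x-x'\|)$. It tends to infinity with $\|x\|$, so it attains a minimum $r_0>0$ at some point $x_0$. Suppose that the theorem fails. Then
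\begin{equation}\label{eq:fail}
  \mu\big(B(x,Kr(x))\big)>1-p\qquad\text{for all }x.
\end{equation}
Put $A_t=\{x:r(x)\le t\}$ and $r_1=4Kd\,r_0$. We estimate
\[
  I=\int_{A_{r_1}}r(x)^{-d}\ud x
\]
from both sides.

We begin with the upper estimate. If $x,x'\in A_t$, then the balls $B(x,Kr(x))$ and $B(x',r(x'))$ meet, since their masses add up to more than $1$. Hence $A_t-A_t\subset(K+1)tB$. The set $A_t$ is compact, and the Brunn--Minkowski inequality gives $\vol(A_t-A_t)\ge2^d\vol(A_t)$. Therefore $\vol(A_t)\le(bt)^d$, and
\[
  I=\frac{\vol(A_{r_1})}{r_1^d}+d\int_{r_0}^{r_1}\frac{\vol(A_t)}{t^{d+1}}\ud t
  \le b^d\big(1+d\log(4Kd)\big)\le2d\log(4Kd)\,b^d .
\]
By the definition of $p$, this means that
\begin{equation}\label{eq:Iup}
  pI\le\tfrac1{11}.
\end{equation}

For the lower estimate, we use $\mu(B(x,r(x)))=p$ and Fubini's theorem to write
\[
  pI=\int J(y)\ud\mu(y),\qquad J(y)=\int_{\{x:\ \|x-y\|\le r(x)\le r_1\}}r(x)^{-d}\ud x .
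\]
Fix $y\in B(x_0,Kr_0)$, so that $r(y)\le2Kr_0$. Fix a unit vector $u$ and let $\rho(t)=r(y+tu)$. The function $\rho(t)-(1+\frac1d)t$ is positive at $t=0$ and nonpositive at $t=d\,r(y)$. So it vanishes at some $t_*\in(0,d\,r(y)]$. Put $a=2+\frac1d$. Since $\rho$ is $1$-Lipschitz, every $t\in[0,t_*]$ satisfies
\[
  t\le\rho(t)\le at_*-t\quad\text{and}\quad\rho(t)\le(d+1)r(y)\le r_1 .
\]
In particular, $y+tu$ lies in the domain of integration of $J(y)$ for these $t$. Substituting $t=st_*$ and using $a-s\ge a/2$, we get
\[
  d\int_0^{t_*}\frac{t^{d-1}}{\rho(t)^d}\ud t
  \ge d\int_0^1\frac{s^{d-1}}{(a-s)^d}\ud s
  \ge\frac d2\int_0^1\frac{a\,s^{d-1}}{(a-s)^{d+1}}\ud s
  =\frac12\Big[\Big(\frac{s}{a-s}\Big)^d\Big]_0^1\ge\frac1{2e}.
\]
Because $\vol(B)=1$, Lebesgue measure in polar coordinates around $y$ is the product of $d\cdot t^{d-1}\ud t$ and a probability measure on the unit sphere of $X$. Hence $J(y)\ge\frac1{2e}$. By \eqref{eq:fail}, the ball $B(x_0,Kr_0)$ has mass more than $\frac12$. So $pI\ge\frac1{4e}>\frac1{11}$, which contradicts \eqref{eq:Iup}.
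\end{proof}

\section{Upper bounds}
\label{s3}

If we know that $x_*\in B(c,R)$, then the function $x\mapsto R^{-2}f(c+Rx)$ again satisfies Assumption~\ref{ass}. It is therefore enough to describe one iteration of each method, starting from $x_*\in B$.

\subsection{Shell elimination in a general norm}

The first method keeps a set $S$ of candidates for $x_*$ and evaluates $f$ at the center of a separating shell for $S$. Whatever the value is, it excludes either the candidates inside the shell or those outside it. The unknown $f_*$ is handled by trying a grid of guesses. Put
\[
  \beta=\frac1{4d},\qquad K'=\frac{(1+\beta)^2}{1-\beta}K,\qquad
  T=\Big\lceil\frac{d\log(16Kd)}{p(K')}\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{One iteration of shell elimination}
\label{alg:shell}
\begin{algorithmic}[1]
\FOR{$i=0,1,\dots,\lceil2K^2/\beta\rceil$}
\STATE{Set $\hat f=f(0)-i\beta/2$ and $S=2B$.}
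\FOR{$T$ steps, stopping early if $\vol(S)=0$,}
\STATE{Take $x$ from Theorem~\ref{thm:shell}, applied to $K'$ and the uniform measure on $S$.}
\STATE{Evaluate $f(x)$ and set $w=(1+\beta)\max\{f(x)-\hat f,0\}^{1/2}$.}
\STATE{Replace $S$ by $\{y\in S:\ w/K'\le\|y-x\|\le w\}$.}
\ENDFOR
\ENDFOR
\STATE{Return an evaluated point $x_+$ with the smallest value of $f$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[upper bound for every norm]\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:shell} returns a point with $\|x_+-x_*\|\le\frac12$. Consequently there is an absolute constant $C$ such that for $0<\epsilon<1$,
\[
  Q(X,K,\epsilon)\le CK^2d^3\log^2(4Kd)\Big(\frac{K+1}2\Big)^d\Big\lceil\log_2\frac1\epsilon\Big\rceil .
\]
\end{theorem}

\begin{remark}
This is a bound on evaluations. We do not claim that line~4 can be carried out efficiently.
\end{remark}

\begin{proof}
Since $0\le f(0)-f_*\le K^2$, one of the guesses satisfies $0\le f_*-\hat f\le\beta/2$. We claim that the inner loop for this guess evaluates a point within distance $\frac1{2K}$ of $x_*$.

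Suppose not. Let $x$ be any point evaluated in this loop, and put $D=\|x-x_*\|>\frac1{2K}$. Then $\beta/2\le2\beta K^2D^2$, so $D^2\le f(x)-\hat f\le(1+2\beta)K^2D^2$. This gives
\[
  (1+\beta)D\le w\le(1+\beta)^2KD=K'(1-\beta)D .
\]
Let $\xi=\beta/(2K)\le\beta D$. Every $y\in B(x_*,\xi)$ satisfies
\[
  w/K'\le(1-\beta)D\le\|y-x\|\le(1+\beta)D\le w .
\]
So $S$ contains $B(x_*,\xi)$ throughout the loop, and $\vol(S)\ge\xi^d$.

On the other hand, let $r$ be the radius that Theorem~\ref{thm:shell} provides together with $x$. If $w\le K'r$, line~6 removes all $y$ with $\|y-x\|>K'r$. If $w>K'r$, it removes all $y$ with $\|y-x\|<r$. In both cases at least a fraction $p(K')$ of the volume is removed. After $T$ steps,
\[
  \vol(S)\le2^d\big(1-p(K')\big)^T<2^d(16Kd)^{-d}=\xi^d .
\]
This contradiction proves the claim. By \eqref{eq:A} we now have $\|x_+-x_*\|^2\le f(x_+)-f_*\le K^2(2K)^{-2}=\frac14$.

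Finally, $K'\le e^{4\beta}K=e^{1/d}K$, so $(K'+1)^d\le e(K+1)^d$. Hence $T=\mathcal{O}\big(d^2\log^2(4Kd)(\frac{K+1}2)^d\big)$. There are $\mathcal{O}(K^2d)$ guesses, and $\lceil\log_2\frac1\epsilon\rceil$ iterations suffice.
\end{proof}

\subsection{Face comparison in the maximum norm}

For the maximum norm we compare opposite faces of the current cube, using points placed outside it. Let $x^{(j)}$ denote the $j$th coordinate of $x$, and put
\[
  m=\Big\lfloor\frac{K+1}2\Big\rfloor,\qquad\gamma=\frac{2m+1-K}{4m}\in\Big(0,\frac1{2m}\Big],\qquad
  G=\Big\{-1+\frac{2i-1}{m}:1\le i\le m\Big\}.
\]
Every point of $[-1,1]$ is within $1/m$ of $G$. For $1\le j\le d$ and $\sigma=\pm1$, let
\[
  P_j^\sigma=\Big\{x:\ x^{(j)}=\sigma\big(1+\tfrac1m-\gamma\big),\ \ x^{(i)}\in G\text{ for }i\ne j\Big\}.
\]

\begin{algorithm}[ht]
\caption{One iteration of face comparison}
\label{alg:cube}
\begin{algorithmic}[1]
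\FOR{$j=1,\dots,d$}
\STATE{Compute $v_j^\sigma=\min\{f(x):x\in P_j^\sigma\}$ for $\sigma=\pm1$.}
\STATE{Choose a sign $\sigma_j$ with $v_j^{\sigma_j}\le v_j^{-\sigma_j}$.}
\ENDFOR
\STATE{Return $x_+=\frac\gamma2(\sigma_1,\dots,\sigma_d)$.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[upper bound for the maximum norm]\label{thm:cubeup}
Under Assumption~\ref{ass} with $X=\ell_\infty^d$, Algorithm~\ref{alg:cube} returns a point with $\|x_+-x_*\|_\infty\le1-\gamma/2$. Consequently, for $0<\epsilon<1$,
\[
  Q(\ell_\infty^d,K,\epsilon)\le2d\,m^{d-1}\Big\lceil\frac{8m}{2m+1-K}\log\frac1\epsilon\Big\rceil .
\]
\end{theorem}

\begin{remark}
For $L/l<9$ we have $m=1$ and $G=\{0\}$. An iteration then consists of $d$ comparisons between opposite points on the coordinate axes, and the contraction factor does not depend on $d$.
\end{remark}

\begin{proof}
Suppose that $\sigma x_*^{(j)}\ge1-\gamma$. Then some point of $P_j^\sigma$ is within distance $1/m$ of $x_*$, so $v_j^\sigma\le f_*+(K/m)^2$. Every point of $P_j^{-\sigma}$ is at distance at least
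\[
  2+\tfrac1m-2\gamma>2+\tfrac1m-4\gamma=K/m
\]
from $x_*$. Hence $v_j^\sigma<v_j^{-\sigma}$. This conclusion is false for $\sigma=-\sigma_j$, so $-1+\gamma<\sigma_jx_*^{(j)}\le1$. It follows that $|x_*^{(j)}-\sigma_j\gamma/2|\le1-\gamma/2$ for every $j$. An iteration uses at most $2d\,m^{d-1}$ evaluations, and $\lceil\frac2\gamma\log\frac1\epsilon\rceil$ iterations suffice.
\end{proof}

\section{Lower bounds}
\label{s4}

\subsection{Preliminary}

If the minimizer $y$ lies in $B$, then $\|x\|+1$ is an upper bound for $\|x-y\|$ that does not depend on $y$. We look for distributions under which this bound is rarely much too large.

\begin{definition}
Let $K_0>1$ and $p>0$. A probability measure $\nu$ on $B$ is \emph{$(K_0,p)$-hiding} if
\[
  \nu\{y:\ K_0\|x-y\|<\|x\|+1\}\le p\qquad\text{for every }x\in\R^d .
\]
\end{definition}

For $y\in B$ we have $\|x\|+1\le\|x-y\|+2$, and therefore
\begin{equation}\label{eq:small}
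  K_0\|x-y\|<\|x\|+1\quad\Longrightarrow\quad\|x-y\|<\frac2{K_0-1}.
\end{equation}

We also use the existence of restricted isometry matrices, see \cite[Theorem~5.2]{BDDW} or \cite[Theorem~9.2]{FR}. There is an absolute constant $c_0>0$ with the following property. If $3\le s\le N$ are integers and $s\log N\le c_0d$, then there are $a_1,\dots,a_N\in\R^d$ such that
\begin{equation}\label{eq:rip}
  \frac45\|z\|_2^2\le\Big\|\sum_{j=1}^Nz_ja_j\Big\|_2^2\le\frac65\|z\|_2^2
  \quad\text{for all $z\in\R^N$ with at most $s$ nonzero entries.}
\end{equation}

\subsection{Two fundamental lemmas}

The first lemma repeats a hiding distribution at every scale, so that its cost must be paid again for each digit of accuracy.

\begin{lemma}[from hiding to a lower bound]\label{lem:nest}
Suppose that $X$ admits a $(K_0,p)$-hiding measure $\nu$. Let $K>K_0$ and $\eta=(K-K_0)/(4K^2)$. Then for $0<\epsilon<1/K$,
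\[
  Q(X,K,\epsilon)\ge\frac12\Big\lfloor\frac1{8p}\Big\rfloor\frac{\log(1/(K\epsilon))}{\log(1/\eta)},
  \qquad\text{and hence}\qquad n(X,K)\ge\frac1{16\,p\log(1/\eta)} .
\]
\end{lemma}

\begin{remark}
The hard functions are locally Lipschitz and have $f_*=0$. The identity \eqref{eq:miss} below holds on an open set. So the same proof applies if each evaluation also returns every derivative that exists at the point.
\end{remark}

\begin{proof}
We first construct a random objective. Note that $\eta\le\frac1{16}$. Let $Y_1,Y_2,\dots$ be independent with law $\nu$, and put
\[
  c_0=0,\qquad c_{k+1}=c_k+(1-\eta)\eta^kY_{k+1},\qquad x_*=\lim_{k\to\infty}c_k\in B .
\]
Define
\[
  g_k(x)=\|x-c_k\|+\eta^k,\qquad h_k(x)=K\big(\|x-c_k\|-\eta^k\big),\qquad
  F=\inf_{k\ge0}\max\{g_k,h_k\}.
\]
Since $\|c_{k+1}-c_k\|\le\eta^k-\eta^{k+1}$, the sequence $g_k(x)$ decreases to $\|x-x_*\|$, and $h_k(x)$ increases to $K\|x-x_*\|$. Hence $\|x-x_*\|\le F(x)\le K\|x-x_*\|$, and $f=F^2$ satisfies Assumption~\ref{ass}.

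Say that $x$ \emph{misses} level $k+1$ if $h_{k+1}(x)>g_k(x)$, and that it \emph{hits} this level otherwise. Which case occurs is determined by $x$ and $Y_1,\dots,Y_{k+1}$. In the case of a miss, $h_j(x)\ge\max\{g_k(x),h_k(x)\}$ for all $j>k$, so
\begin{equation}\label{eq:miss}
  F(x)=\min_{j\le k}\max\{g_j(x),h_j(x)\}.
\end{equation}
The right-hand side involves only $Y_1,\dots,Y_k$. A miss also implies
\begin{equation}\label{eq:far}
  K\|x-x_*\|\ge h_{k+1}(x)>g_k(x)\ge\eta^k .
\end{equation}

Next we show that hits are rare. Write $x=c_k+(1-\eta)\eta^ku$. If $K_0\|u-Y_{k+1}\|\ge\|u\|+1$, then
\begin{align*}
  \eta^{-k}\big(h_{k+1}(x)-g_k(x)\big)
  &=(1-\eta)\big(K\|u-Y_{k+1}\|-\|u\|-1\big)-(K+1)\eta\\
  &\ge(1-\eta)(K/K_0-1)-2K\eta>0,
\end{align*}
because $K/K_0-1\ge4K\eta$. So, given $Y_1,\dots,Y_k$, any fixed point hits level $k+1$ with probability at most $p$.

Now take a method that uses at most $T$ evaluations and succeeds with probability at least $\frac12$. Put
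\[
  M=\Big\lceil\frac{\log(1/(K\epsilon))}{\log(1/\eta)}\Big\rceil,\qquad t=\Big\lfloor\frac1{8p}\Big\rfloor .
\]
We follow its run on $f$ with a counter $k$ that starts at $0$. Each query, and finally the output, is tested against level $k+1$. After a hit we increase $k$ by one and test the same point again. After a miss we answer by \eqref{eq:miss} and pass to the next point. We stop when $k=M$ or when the output misses.

Call a level $j\le M$ \emph{quick} if it is hit in one of the first $t$ tests against it. Condition on the random seed of the method and on $Y_1,\dots,Y_{j-1}$. These determine whether level $j$ is ever tested. By \eqref{eq:miss}, they also determine the sequence of points tested against it for as long as these points miss. By the union bound, level $j$ is quick with probability at most $tp\le\frac18$. By Markov's inequality, fewer than $M/2$ levels are quick with probability at least $\frac34$.

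Hence there is a successful run with fewer than $M/2$ quick levels. Its output misses none of the first $M$ levels, by \eqref{eq:far} and $\eta^{M-1}\ge K\epsilon$. So all $M$ levels are hit in this run, and each level that is not quick is first missed at least $t$ times. Every query accounts for at most one miss, so $T\ge tM/2$. The bound on $n(X,K)$ follows because $2\log(1/\eta)\ge1$.
\end{proof}

Implication \eqref{eq:small} is of no use for $K_0<3$, since a single ball of radius $2/(K_0-1)$ then contains $B$. The second lemma provides hiding measures with $K_0$ close to $1$.

\begin{lemma}[an almost additive norm]\label{lem:spike}
Let $q\ge4$ be an integer, and let $a_1,\dots,a_N$ satisfy \eqref{eq:rip} with $s=5q+1\le N$. Define a norm by
\[
  \|x\|=\max_{\phi\in\Phi}\ip{\phi}{x},\qquad
  \Phi=\big\{\phi\in\R^d:\ \|\phi\|_2^2\le q,\ \ |\ip{\phi}{a_j}|\le1\text{ for all }j\big\}.
\]
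Then $\|a_i\|\le1$ for all $i$. Moreover, for every $x\in\R^d$, the inequality
\[
  \Big(1+\frac5q\Big)\|x-a_i\|\ge\|x\|+1
\]
fails for fewer than $10q$ indices $i$. So the uniform measure on the $a_i$ is $(1+\frac5q,\frac{10q}N)$-hiding.
\end{lemma}

\begin{remark}
The unit ball of this norm is the convex hull of the points $\pm a_j$ and the Euclidean ball of radius $q^{-1/2}$. We modify a norming functional of $x$ so that it also norms $-a_i$. The correction has bounded length and is almost orthogonal to the functional. For this reason the relative loss is of order $1/q$ and not $1/\sqrt q$.
\end{remark}

\begin{proof}
The set $\Phi$ is compact, convex and symmetric, with $0$ in its interior, so it defines a norm. Clearly $\|a_i\|\le1$. For $v\in\R^d$ let $H(v)=\{j:|\ip v{a_j}|>\frac12\}$. Then
\begin{equation}\label{eq:few}
  \|v\|_2^2\le q\quad\Longrightarrow\quad\#H(v)<5q .
\end{equation}
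Indeed, the sum of $\ip v{a_j}^2$ over $5q$ indices of $H(v)$ would exceed $\frac54q$. By \eqref{eq:rip}, the matrix with these $5q$ columns has squared operator norm at most $\frac65$, so the same sum is at most $\frac65q$.

Fix $x$, and choose $\phi\in\Phi$ with $\ip\phi x=\|x\|$. Let $E=H(\phi)$, and let $P$ be the orthogonal projection onto the orthogonal complement of $\{a_j:j\in E\}$. For distinct $i,j\notin E$, the set $E\cup\{i,j\}$ has at most $s$ elements. Since $\|Pv\|_2$ is the distance from $v$ to the span of $\{a_k:k\in E\}$, \eqref{eq:rip} gives $\|Pa_i\|_2^2\ge\frac45$ and $\frac85\le\|P(a_i\pm a_j)\|_2^2\le\frac{12}5$. By polarization,
\begin{equation}\label{eq:coh}
  |\ip{Pa_i}{a_j}|=|\ip{Pa_i}{Pa_j}|\le\tfrac15 .
\end{equation}

The origin is strictly feasible in the maximization that defines $\|x\|$, so the Karush--Kuhn--Tucker conditions hold at $\phi$. They give $\tau\ge0$ and $z\in\R^N$ with
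\[
  x=\tau\phi+\sum_jz_ja_j,\qquad\tau\|\phi\|_2^2=\tau q,\qquad z_j\ip\phi{a_j}=|z_j| .
\]
In particular $z_j=0$ for $j\notin E$, and $\|x\|=\tau q+\sum_j|z_j|$. Therefore
\begin{equation}\label{eq:kkt}
  Px=\tau P\phi\quad\text{and}\quad\tau\le\|x\|/q .
\end{equation}

By \eqref{eq:few}, the set $E\cup H(P\phi)$ has fewer than $10q$ elements. Take any $i$ outside it, and put
\[
  \psi=\phi-tPa_i,\qquad t=\frac{1+\ip\phi{a_i}}{\|Pa_i\|_2^2}\in\Big(0,\frac{15}8\Big].
\]
Then $\ip\psi{a_i}=-1$. For $j\in E$ we have $\ip\psi{a_j}=\ip\phi{a_j}\in[-1,1]$. For the remaining $j$, \eqref{eq:coh} gives $|\ip\psi{a_j}|\le\frac12+\frac38<1$. Furthermore,
\[
  \|\psi\|_2^2=\|\phi\|_2^2-2t\ip{P\phi}{a_i}+t\big(1+\ip\phi{a_i}\big)\le q+t+\tfrac32t\le q+5 .
\]
Hence $(1+5/q)^{-1/2}\psi\in\Phi$. By \eqref{eq:kkt},
\[
  \Big(1+\frac5q\Big)^{1/2}\|x-a_i\|\ge\ip\psi{x-a_i}
  =\|x\|-t\tau\ip{P\phi}{a_i}+1\ge\|x\|-\tau+1\ge\Big(1-\frac1q\Big)\big(\|x\|+1\big).
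\]
For $q\ge4$ we have $(1+\frac5q)(1-\frac1q)^2\ge1+\frac3q-\frac{10}{q^2}\ge1$, and the stated inequality follows.
\end{proof}

\subsection{Main results}

\begin{theorem}[lower bound for every norm]\label{thm:lower}
For every $X$ and every $K\ge1$,
\[
  n(X,K)\ge\frac1{44\log(12Kd)}\Big(\frac{K-1}2\Big)^d .
\]
\end{theorem}

\begin{proof}
For $K\le3$ the right-hand side is less than $1$. For $K>3$, let $K_0=1+(K-1)\frac d{d+1}$. The uniform measure on $B$ gives mass at most $r^d$ to each ball of radius $r$. By \eqref{eq:small}, it is $(K_0,p)$-hiding with
\[
  p=\Big(\frac2{K_0-1}\Big)^d\le e\Big(\frac2{K-1}\Big)^d .
\]
Now apply Lemma~\ref{lem:nest}, noting that $1/\eta=4K^2(d+1)/(K-1)\le12Kd$ and $16e<44$.
\end{proof}

\begin{theorem}[lower bound for the maximum norm]\label{thm:cubelow}
If $m\ge1$ is an integer and $K>2m-1$, then
\[
  n(\ell_\infty^d,K)\ge\frac{m^d}{16\log\frac{4K^2}{K-2m+1}} .
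\]
\end{theorem}

\begin{proof}
For $m=1$ the right-hand side is less than $1$. For $m\ge2$, let $K_0=2m-1$, and let $\nu$ be uniform on the grid $\{-1+\frac{2i}{m-1}:0\le i\le m-1\}^d$. An open ball of radius $\frac2{K_0-1}=\frac1{m-1}$ contains at most one grid point. By \eqref{eq:small}, $\nu$ is $(K_0,m^{-d})$-hiding, and Lemma~\ref{lem:nest} applies.
\end{proof}

\begin{theorem}[a hard norm]\label{thm:hard}
There is an absolute constant $c>0$ such that for every $d$ and every $1<K\le4$, some $d$-dimensional normed space $X$ satisfies
\[
  n(X,K)\ge c\,d^{-2}\exp\big(c(K-1)d\big).
\]
\end{theorem}

\begin{remark}
In the Euclidean norm, $\frac14\big(f(-e_j)-f(e_j)\big)$ differs from $x_*^{(j)}$ by at most $K^2-1$, where $e_j$ is the $j$th coordinate vector. For $K^2=1+\frac1{2\sqrt d}$, these $2d$ evaluations locate $x_*$ to within $\frac12$, so $n(\ell_2^d,K)=\mathcal{O}(d)$. At the same $K$, the theorem gives a norm with cost $\exp(\Omega(\sqrt d))$.
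\end{remark}

\begin{proof}
Let $\delta=K-1\in(0,3]$, $q=\lceil10/\delta\rceil$ and $s=5q+1$. Then $4\le q\le13/\delta$ and $s\le68/\delta$. Put
\[
  N=\lfloor\exp(c_0d/s)\rfloor\ge\tfrac12\exp(c_0\delta d/68).
\]
If $N\ge s$, choose vectors satisfying \eqref{eq:rip}, and let $X$ be the space of Lemma~\ref{lem:spike}. We apply Lemma~\ref{lem:nest} with $K_0=1+5/q\le1+\delta/2$ and $p=10q/N$. Here $1/\eta\le128/\delta$, so
\[
  n(X,K)\ge\frac N{160\,q\log(128/\delta)} .
\]
If $N<s$, the right-hand side is less than $1$, and the inequality holds for any $X$. In both cases $n(X,K)\ge c\,\delta^2e^{c\delta d}$ for an absolute constant $c\in(0,\frac12]$. This proves the theorem when $\delta\ge1/d$. When $\delta<1/d$, the asserted bound is less than $ce^c<1$.
\end{proof}

Combining the lower bounds with those of Sect.~\ref{s3} gives the two thresholds.

\begin{corollary}[thresholds and sharpness]\label{cor}
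Let the infimum and supremum below range over all $d$-dimensional normed spaces.
\begin{enumerate}
\item[(i)] For fixed $K<3$, $\inf_Xn(X,K)=\mathcal{O}(d)$. For fixed $K>3$, $\inf_Xn(X,K)$ grows exponentially with $d$.
\item[(ii)] For a sequence $K_d\ge1$, $\sup_Xn(X,K_d)$ is bounded by a polynomial in $d$ if and only if $K_d-1=\mathcal{O}(\frac{\log d}d)$.
\item[(iii)] Fix an integer $m\ge2$. Up to factors polynomial in $d$, the space $\ell_\infty^d$ attains the lower bound in \eqref{eq:sandwich} at $K=2m-1-\frac1d$, and the upper bound at $K=2m-1+\frac1d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:cubeup} and~\ref{thm:lower}.

In part (ii), sufficiency follows from Theorem~\ref{thm:upper} and $(\frac{K+1}2)^d\le e^{(K-1)d/2}$. For necessity, note that $n(X,K)$ is nondecreasing in $K$, and apply Theorem~\ref{thm:hard} with $\min\{K_d,4\}$ whenever $K_d>1$.

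For part (iii), take first $K=2m-1-\frac1d$. Then \eqref{eq:cube} gives $n(\ell_\infty^d,K)\le1+16d^2(m-1)^d$, while $(\frac{K-1}2)^d\ge\frac12(m-1)^d$. For $K=2m-1+\frac1d$, it gives $n(\ell_\infty^d,K)\ge m^d/(16\log(4K^2d))$, while $(\frac{K+1}2)^d\le2m^d$.
\end{proof}

\section{Conclusions}
\label{s5}

The $\mathcal{O}(\log\frac1\epsilon)$ complexity considered in \cite{LXR} extends to funnels of any norm, and the base of its exponential dependence on the dimension lies in a window of width one. Once $L/l$ is fixed above $9$, no method and no choice of norm avoids exponential cost. Small sample sizes on such problems must therefore rely on structure beyond Assumption~\ref{ass}. Below $9$ the shape matters greatly. For every fixed ratio $1<L/l<9$, the cube has linear cost, and a suitable ball with spikes has exponential cost.

Three questions remain open. First, we have shown that the bases in \eqref{eq:sandwich} are sharp only as $K$ approaches an odd integer. We do not know the smallest and largest bases between consecutive odd integers, except that the smallest is $1$ for $K<3$.

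Second, the largest base is $1+\Theta(K-1)$ as $K\to1$. Theorem~\ref{thm:upper} bounds the constant by $\frac12$, but its value is not determined here.

Third, Algorithm~\ref{alg:shell} is economical only in evaluations. It would be useful to reach the base $(K+1)/2$ with a sampling method as simple as that of \cite{LXR}.

\end{document}
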